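# The Almost Sure Stability Threshold of SGD on Delocalized Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Near a minimum, stochastic gradient descent (SGD) has two competing stability criteria. Mean square stability has a closed-form threshold, but it describes an average that can be dominated by rare runs. Almost sure stability describes a single run, but it is decided by a Lyapunov exponent, for which no general formula exists. The two can disagree over a wide range of step sizes. We prove that they agree asymptotically whenever the per-sample Hessians are delocalized, as measured by one explicit deterministic parameter, and an epoch contains many batches. Specifically, for every such overparameterized problem, after a polynomially small random perturbation of the data, the almost surely stable step sizes up to any fixed multiple of the mean square threshold coincide with the mean square stable ones, up to a set of vanishing relative measure. For most step sizes above the threshold, we also determine the Lyapunov exponent to vanishing relative error. Without any perturbation, we show that typical runs grow at the mean square rate over long horizons, and that nonlinear SGD escapes the minimum with high probability. No distributional model, commutativity or conditioning assumption is needed. The main tool is a dimension-free inequality that bounds the fourth-moment dynamics of SGD by its second-moment dynamics.

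## 1 Introduction

Dynamical stability is a leading explanation for how the step size and the batch size select among the minima of a neural network (Wu et al., 2018; Cohen et al., 2021). For gradient descent (GD) the criterion is unambiguous: the step size $\eta$ must not exceed $2/\lambda_{\max}(H)$, where $H$ is the Hessian. For SGD one must first decide what stability means. Most works require a bounded second moment (Wu et al., 2018; Ma and Ying, 2021), and Mulayoff and Michaeli (2024) found the exact threshold $\eta_*$ for this notion. However, a second moment can explode while almost every run converges. Ziyin et al. (2023) showed that SGD can converge well beyond $\eta_*$, and Chemnitz and Engel (2025) proved that the minima SGD can reach are determined by the sign of a Lyapunov exponent. That exponent is intractable for general matrix products (Tsitsiklis and Blondel, 1997).

The stability theory of minima selection needs the implication that SGD *leaves* a minimum when $\eta>\eta_*$. A second-moment computation cannot supply it. The same gap appears in recent experiments on language models, which compare single runs with mean square predictions (Meterez et al., 2026; Cai et al., 2026).

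In this paper, we close this gap for delocalized data. We attach to the per-sample Hessians a number $\delta$, which is small when no direction receives significant curvature from only a few samples. Under standard moment conditions, $\delta$ is small as soon as *either* the batch size *or* the effective rank of $H$ is large. This includes the noise-dominated regime, where $\eta_*$ is far below the threshold of GD. We show that when $\delta$ is small, single runs of SGD lose stability at $\eta_*$.

**Contributions.**

- We determine the almost surely stable step sizes of mini-batch SGD, and the Lyapunov exponent above the threshold, for overparameterized problems with small $\delta$ and small $B/n$, under a polynomially small perturbation of the data (Thm. 3).
- For unperturbed data, we prove that typical runs follow the mean square growth rate over long horizons, that moments of very small order diverge, and that nonlinear SGD escapes the minimum (Thm. 4).
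- We prove a dimension-free comparison between the fourth and second moments, valid for arbitrary positive semi-definite (PSD) Hessians (Thm. 5).
- We bound $\delta$ for sampled data in arbitrarily high dimension (Props. 6 and 7), and show that large effective rank alone cannot replace it (Sec. 4).

## 2 Background: Linearized dynamics

SGD minimizes $\frac1n\sum_{i=1}^n\ell_i(\theta)$ over $\mathbb R^d$ through
$$\theta_t=\theta_{t-1}-\frac\eta B\sum_{i\in\mathfrak B_t}\nabla\ell_i(\theta_{t-1}),$$
where the batches $\mathfrak B_t$ are independent, uniformly random subsets of $[n]$ of size $B$. Let $\theta^*$ be an interpolating minimum, so that $\nabla\ell_i(\theta^*)=0$ and $H_i=\nabla^2\ell_i(\theta^*)\succeq0$ for all $i$. We write $\mathbb E_i$ for the average over $i\in[n]$ and set $H=\mathbb E_iH_i$. We assume $n\ge4$ and $H\neq0$.

The linearized dynamics are $\theta_t-\theta^*=\Pi_t(\theta_0-\theta^*)$, where
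$$\Pi_t=A_t\cdots A_1,\qquad A_t=I-\frac\eta B\sum_{i\in\mathfrak B_t}H_i .$$
Each $A_t$ is the identity on the null space of $H$. Unless stated otherwise, we restrict all matrices to the range of $H$.

The $k$-th moment of the iterates evolves by the symmetric matrix $Q_k=\mathbb E A_1^{\otimes k}$ (Ma and Ying, 2021). Let $\rho(\eta)$ and $\rho_4(\eta)$ be the spectral radii of $Q_2$ and $Q_4$. With $p=\frac{n-B}{B(n-1)}\le\frac1B$, we have $Q_2=I-2\eta\,\mathcal C+\eta^2\mathcal D$, where
$$\mathcal C=\tfrac12(H\otimes I+I\otimes H),\qquad \mathcal D=(1-p)H\otimes H+p\,\mathbb E_i\,H_i\otimes H_i .$$

**Theorem 1 (Mulayoff and Michaeli, 2024).**

1. *For $\eta>0$, we have $\rho(\eta)\le1$ if and only if $\eta\le\eta_*:=2/\lambda_{\max}(\mathcal C^{-1}\mathcal D)$.*
2. *If the matrices $Y_j$ are symmetric, then the largest eigenvalue of $\sum_jY_j\otimes Y_j$ equals its spectral radius, and it has an eigenvector that is the vectorization of a PSD matrix.*

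A single run is governed instead by the top Lyapunov exponent
$$\gamma(\eta)=\lim_{t\to\infty}\tfrac1t\log\|\Pi_t\|,$$
which exists almost surely and is deterministic (Furstenberg and Kesten, 1960). If $\gamma<0$, the linearized iterates converge almost surely. If $\gamma>0$, they diverge almost surely from Lebesgue-almost every starting point. Jensen's inequality gives $\gamma\le\frac12\log\rho$. Our goal is the reverse inequality.

## 3 Stability of single runs

Throughout, we fix an arbitrary $K\ge2$ and consider step sizes $\eta\le K\eta_*$. The letters $c,C,C_0$ denote positive constants that depend only on $K$.

**Definition 2 (Localization).** Let
$$\kappa=\max_{\|v\|=1,\ Hv\ne0}\frac{\mathbb E_i(v^\top H_iv)^2}{v^\top Hv},\qquad L=\max_i\operatorname{tr}H_i .$$
The *localization* of the problem is
$$\delta=\frac{\eta_*\sqrt{\kappa L}}{B}\Big(1+\frac{\eta_*L}{B}\Big).$$

The ratio defining $\kappa$ is the curvature of a sample in direction $v$, averaged with weights proportional to that same curvature. Thus $\kappa\le L$ always, and $\kappa\ll L$ means that no direction gets much of its curvature from samples that are closely aligned with it. For rank-one Hessians of comparable trace and $B\le n/2$, we have $\delta=O(\sqrt{\kappa/L})$ (see Sec. 4).

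### 3.1 The almost sure threshold

For a model with $r$ outputs that fits its training set, $H_i=X_iX_i^\top$, where $X_i\in\mathbb R^{d\times r}$ is the Jacobian at sample $i$, scaled by the curvature of the loss. We consider the overparameterized case $d>nr$.

Lyapunov exponents are sensitive to exact algebraic coincidences, however rarely they occur (Kifer, 1982; see also Sec. 4). We exclude these as in smoothed analysis (Spielman and Teng, 2004). Let
$$\tilde H_i=\tilde X_i\tilde X_i^\top,\qquad \tilde X_i=X_i+\frac{\sigma}{\sqrt{\eta_*}}\,G_i,$$
where the matrices $G_i$ have independent standard Gaussian entries. The perturbation is drawn once, and ordinary SGD is then run on the perturbed problem. Let $\tilde\gamma(\eta)$ be its Lyapunov exponent and $\tilde\gamma_+=\max\{\tilde\gamma,0\}$. The quantities $\eta_*$, $\rho$ and $\delta$ still refer to the unperturbed problem. Our main result is the following (see proof in App. D).

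**Theorem 3 (Almost sure stability).** *Let $d>nr$ and $0<\sigma\le d^{-7}$, and put*
$$\omega=\Big[\Big(\delta+\frac Bn\Big)\log^6\frac d\sigma\Big]^{1/12}.$$
*Then, with probabilities and expectations taken over the perturbation:*

1. *With probability at least $1-C\omega$, we have $\tilde\gamma(\eta)<0$ for all $0<\eta<(1-\omega)\eta_*$.*
2. *There is a deterministic set $\mathcal E$ of Lebesgue measure at most $C\omega\eta_*$ such that every $\eta\in(\eta_*,K\eta_*]\setminus\mathcal E$ satisfies*
$$\mathbb E\left|\frac{\tilde\gamma_+(\eta)}{\frac12\log\rho(\eta)}-1\right|\le C\omega .$$
3. *The set $\{\eta\in(0,K\eta_*]:\tilde\gamma(\eta)\le0\}$ differs from $(0,\eta_*]$ by a set of expected measure at most $C\omega\eta_*$.*

Take $\sigma=d^{-7}$, or any smaller fixed power of $d$. Then along every sequence of problems with $\delta+B/n=o(\log^{-6}d)$, the almost sure and mean square criteria become the same. Stable windows beyond $\eta_*$, of the kind found by Ziyin et al. (2023), have vanishing total length relative to $\eta_*$. The data may be adversarial, and $H$ may be arbitrarily ill-conditioned.

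We have not optimized the exponents. The bounds identify the limit, but they are too weak to give numerical guarantees at practical sizes.

### 3.2 Unperturbed data and nonlinear dynamics

The perturbation is needed only to reach an infinite horizon. The next result holds for the original problem, with any PSD Hessians, any dimension and any batch size (see proof in App. C).

**Theorem 4 (Typical runs).** *Let $\delta\le1$. There is a set $\mathcal E_0$ of measure at most $C\eta_*\delta^{1/6}\log n$ such that the following hold for every $\eta\in(\eta_*,K\eta_*]\setminus\mathcal E_0$.*

1. *For all $t$, we have $\mathbb P\big(\|\Pi_t\|^2\ge\rho^t/2\big)\ge1-5\delta^{1/6}\,t\log\rho$.*
2. *For all $t$ and all $q\ge4\delta^{1/6}$, we have $\mathbb E\|\Pi_t\|^q\ge\rho^{qt/4}$.*
3. *Suppose that $\|\nabla\ell_i(\theta^*+y)-H_iy\|\le\mu\|y\|^2$ for all $i$ and all $\|y\|\le1$. Put $s_0=(nd)^{-C}/(1+\eta\mu)$, and let $\theta_0\sim\mathcal N(\theta^*,s^2I_d)$ with $\exp(-\delta^{-1/12})\le s\le s_0$. Then nonlinear SGD leaves the ball of radius $s_0$ around $\theta^*$ with probability at least $1-C\delta^{1/12}$.*

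The first statement says that a typical run keeps pace with the second moment until perturbations have been amplified by $\exp(o(\delta^{-1/6}))$. The second says that fractional moments give essentially no more room than the second moment. The third says that even if the minimum is almost surely stable, SGD started at a polynomially small distance still escapes it, provided $\delta^{-1}$ exceeds a suitable power of $\log(nd)$.

### 3.3 Derivation of the threshold

We now outline the proofs. Their core is the following inequality (see proof in App. B).

**Theorem 5 (Fourth moment).** *Let $\varepsilon=C_0\delta^{1/3}\le\frac12$. For every $0<\eta\le K\eta_*$,*
$$\rho_4(\eta)\le\max\Big\{1,\ \rho\Big(\frac{\eta}{1-\varepsilon}\Big)\Big\}^2 .$$

Since $\rho_4\ge\rho^2$, the fourth-moment threshold lies between $(1-\varepsilon)\eta_*$ and $\eta_*$. The bound has no further dependence on $n$, $d$ or the spectrum of $H$.

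To see why it holds, think of $Q_4$ as evolving four copies of SGD that share their batches. The noise couples the copies in pairs, and there are three ways to split four copies into two pairs. Each splitting alone behaves like $Q_2\otimes Q_2$. We show that when $\delta$ is small, a copy cannot be strongly coupled to two other copies at once. The three splittings then act on nearly orthogonal subspaces, so their effects do not add up.

Next, let $\Sigma\succeq0$ be the top eigenmatrix of $Q_2$, with $\|\Sigma\|_F=1$. The variable $\operatorname{tr}(\Sigma\Pi_t\Sigma\Pi_t^\top)$ is a lower bound on $\|\Pi_t\|^2$. Its mean is $\rho^t$ and its second moment is at most $\rho_4^t$. By Theorem 5, it therefore concentrates for a long time at most step sizes. This gives Theorem 4.

Finite-time growth does not by itself bound $\gamma$ from below, since the norm of a product can be much smaller than the product of the norms. Here we use the perturbation. We mark a few samples and view $\Pi_t$ as a polynomial in one Gaussian coordinate of each marked sample. In the leading coefficient of this polynomial, every step that uses a marked sample is replaced by a rank-one matrix. That coefficient therefore factors exactly into finite-time pieces. The expected logarithm of a polynomial is bounded below in terms of its leading coefficient, and Theorem 3 follows.

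## 4 Examples

We first give simple conditions under which $\delta$ is small (see proofs in App. E).

**Proposition 6.** *Suppose that $B\le n/2$, that $\operatorname{rank}H_i\le r$ for all $i$, and that $L\le b\operatorname{tr}H$. Then, for a constant $C_{r,b}$ depending only on $r$ and $b$,*
$$\delta\le C_{r,b}\sqrt{\frac{\kappa}{\max\{\operatorname{tr}H,\ B\lambda_{\max}(H)\}}}.$$

Under the usual fourth-moment condition $\mathbb E_i(v^\top H_iv)^2\le h\,(v^\top Hv)^2$, we have $\kappa\le h\lambda_{\max}(H)$. Hence $\delta=O(\max\{B,r_{\rm eff}\}^{-1/2})$, where $r_{\rm eff}=\operatorname{tr}H/\lambda_{\max}(H)$.

When the Jacobians are linearly independent, that condition forces $h\ge n$. Smallness of $\kappa$ is a much weaker requirement, and it passes from a population to a sample regardless of the dimension.

**Proposition 7.** *Let $H_1,\dots,H_n$ be i.i.d. PSD matrices with mean $\bar H$ and trace at most $\bar L$, and put $\nu=\bar Ln^{-1/6}$. Suppose that $\mathbb E(v^\top H_1v)^2\le\bar\kappa\,v^\top\bar Hv$ for all unit $v$, and that $H_1\preceq\tau(I+\bar H/\nu)$ almost surely. Then $\kappa\le2\bar\kappa+\nu+3\tau$ with probability at least $1-2n^{-1/3}$.*

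**Power-law features.** Let $H_i=x_ix_i^\top$, where the $x_i$ are independent copies of $\xi\,(\pm\sqrt{\lambda_j})_{j\le d}$. Here the signs are independent and uniform, $\xi\in[1,2]$ is an independent random scale, $\lambda_j=m^{-1}(1+j/m)^{-2}$, and $d\ge m$.

Then $\operatorname{tr}H_i\in[\frac14,4]$, and we may take $\bar\kappa=12/m$ and $\tau=4\sum_j\min\{\lambda_j,\nu\}\le8\sqrt{m\nu}$. For $n\ge m^{12}$, we get $\delta=O(m^{-1/4})$ with high probability, for all $B\le n/2$ and however large $d$ is. If $d>n$ is polynomial in $m$, $B\le\sqrt n$ and $\sigma=d^{-7}$, then $\omega\to0$ as $m\to\infty$. For $B\ll m$ this example is noise-dominated: $\eta_*=O(B)$, while GD is stable up to step sizes of order $m$.

**Large effective rank is not enough.** Take $B=1$ and the $2m$ Hessians $e_je_j^\top$ and $3e_je_j^\top$, $j\le m$. The effective rank is $m$ and $\eta_*=4/5$. Yet
$$\gamma=\tfrac1{2m}\log|(1-\eta)(1-3\eta)|$$
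is negative on all of $(0,4/3)$. Here $\kappa=5/2$ and $\delta$ does not tend to zero.

**Exact coincidences matter at infinite horizon.** Take any problem with $B=1$ and any $\eta_0>\eta_*$. Repeat every sample many times, and append the Hessians $\eta_0^{-1}u_ju_j^\top$ for an orthonormal basis $(u_j)$ of the range of $H$. This changes $\eta_*$, $\rho$ and $\delta$ by arbitrarily little. But at step size $\eta_0$, the new samples are eventually drawn consecutively and annihilate the product, so $\gamma(\eta_0)=-\infty$. Thus, for unperturbed data, $\delta$ cannot control $\gamma$ at a prescribed step size.

## 5 Related work

Mean square stability of SGD was studied for least squares by Défossez and Bach (2015), and as a mechanism of minima selection by Wu et al. (2018). Ma and Ying (2021) characterized the stability of higher moments through the matrices $Q_k$, and Mulayoff and Michaeli (2024) solved the case $k=2$. These works do not give lower bounds on the growth of a typical run.

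Ziyin et al. (2023) and Chemnitz and Engel (2025) put forward the Lyapunov exponent as the relevant criterion. The latter prove, for scalar regression with $B=1$ and under regularity hypotheses, that its sign decides whether a minimum lies in the support of the limit of nonlinear SGD. Theorem 3 evaluates this sign. Gess and Heydecker (2026) analyze a univariate network, where the exponent is a scalar average. Meterez et al. (2026) remark that the two notions of stability nearly coincide for most processes, while Cai et al. (2026) caution that they need not coincide. We are not aware of an earlier theorem establishing their agreement for general data.

Lyapunov exponents are explicit for rotation-invariant ensembles (Cohen and Newman, 1984), which include SGD on fresh isotropic Gaussian samples (Gürbüzbalaban et al., 2021). Nguyen (2017) treats matrices with i.i.d. entries over long finite horizons. Paquette et al. (2021, 2022) prove that the loss of SGD on high-dimensional least squares concentrates over bounded intervals of rescaled time, under random-matrix-type assumptions on the data. Their setting includes well-conditioned data with $n$ proportional to $d$, where our $\delta$ is generally not small. It does not address infinite-horizon exponents.

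Our proofs borrow several ideas. The proof of Theorem 5 uses the Birman–Schwinger reduction and a Faddeev-type splitting into pairs, both from few-body quantum mechanics. Gu et al. (2021) use related resolvent estimates for moments of the stochastic heat equation. The concentration step is the second-moment method for directed polymers (Bolthausen, 1989). The leading-coefficient bound is a form of the subharmonicity method of Herman (1983). Ledrappier and Young (1991) regularize Lyapunov exponents with fresh noise at every step, whereas we perturb the data once.

## 6 Conclusion

We showed that on delocalized data, the closed-form mean square threshold is where single runs of SGD become unstable, and that the mean square growth rate is their growth rate. Two questions remain open. We do not know whether the third statement of Theorem 3 holds without the perturbation. We also do not cover nearly orthogonal Jacobians: for $H_i=x_ix_i^\top$, the parameter $\kappa$ is at least the squared distance from any $x_i$ to the span of the others.

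## A Notation and basic inequalities

We write $\lambda=\lambda_{\max}(H)$ and
$$\Lambda=\log\rho,\qquad\Delta=\log\rho_4-2\log\rho .$$
A superscript in parentheses lists the tensor factors on which a matrix acts. For example, $H^{(2)}=I\otimes H\otimes I\otimes I$.

### A.1 Elementary bounds

We have $\lambda\le\kappa\le L$, $H\otimes H\preceq\mathcal C^2\preceq\lambda\,\mathcal C$ and $\eta_*\mathcal D\preceq2\mathcal C$. Testing the last inequality on $v\otimes v$ gives $\eta_*\lambda\le2$ and $\eta_*p\kappa\le2$. Since $H_i\preceq nH$, we also have
$$\mathbb E_iH_i\otimes H_i\preceq nH\otimes H,\tag{1}$$
so $\eta_*\lambda\ge2/n$. Consequently, for $\eta\le K\eta_*$,
$$\eta\lambda\le2K,\qquad \frac{\eta\lambda}B\le K\delta,\qquad\delta\ge\frac2{n^2}.\tag{2}$$

By Theorem 1, $\rho(\eta)$ is a maximum of convex quadratics, hence convex. It is less than $1$ on $(0,\eta_*)$, equals $1$ at $\eta_*$, and increases afterwards. For $\eta\le2K\eta_*$, we have $\rho(\eta)\le1+\eta^2\|\mathcal D\|\le1+16K^2$.

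Let $S=\sum_ks_kv_kv_k^\top$ be the spectral decomposition of a PSD matrix. By Cauchy–Schwarz, $(\operatorname{tr}SH_i)^2\le\operatorname{tr}S\sum_ks_k(v_k^\top H_iv_k)^2$. Hence
$$\mathbb E_i(\operatorname{tr}SH_i)^2\le\kappa\,\operatorname{tr}S\,\operatorname{tr}SH.\tag{3}$$

Finally, $\|\Pi_t\|_F^2$ is the quadratic form of $\Pi_t^{\otimes2}$ at $\operatorname{vec}I$, so
$$\mathbb E\|\Pi_t\|_F^2\le d\rho^t,\qquad\mathbb E\|\Pi_t\|_F^4\le d^2\rho_4^t.\tag{4}$$
On all of $\mathbb R^d$, the norm of the product becomes $\max\{1,\|\Pi_t\|\}$. By (4), the spectral radii of $Q_2$ and $Q_4$ then become $\max\{1,\rho\}$ and $\max\{1,\rho_4\}$. In particular, they are unchanged when $\eta\ge\eta_*$.

### A.2 Two lemmas

The first lemma holds both on the range of $H$ and on $\mathbb R^d$, with the corresponding spectral radii.

**Lemma 8.** *We have $\Delta\ge0$. For all $t$ and $0<q\le2$,*
$$\mathbb P\big(\|\Pi_t\|^2<\rho^t/2\big)\le5t\Delta,\qquad \mathbb E\|\Pi_t\|^q\ge e^{t(q\Lambda/2-\Delta)}.$$

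*Proof.* By Theorem 1, $Q_2$ has a unit top eigenvector $w=\operatorname{vec}\Sigma$ with $\Sigma\succeq0$. Put
$$Z=w^\top\Pi_t^{\otimes2}w=\operatorname{tr}(\Sigma\Pi_t\Sigma\Pi_t^\top).$$
Then $0\le Z\le\|\Pi_t\|^2$, $\mathbb EZ=\rho^t$, and $\mathbb EZ^2=(w\otimes w)^\top Q_4^t(w\otimes w)\le\rho_4^t$. In particular $\Delta\ge0$. Chebyshev's inequality bounds the probability by $\min\{1,4(e^{t\Delta}-1)\}\le5t\Delta$. Hölder's inequality gives $\mathbb EZ^{q/2}\ge(\mathbb EZ)^{2-q/2}(\mathbb EZ^2)^{q/2-1}$, which implies the moment bound. ∎

The second lemma shows that the instability above $\eta_*$ cannot be too slow, whatever the conditioning of $H$.

**Lemma 9.** *If $0<u\le1$ and $\eta\ge(1+u)\eta_*$, then*
$$\rho(\eta)-1\ge\frac{u^5}{4096\,\big(1+\min\{2n,\ \delta n/B\}\big)}.$$

*Proof.* For unit $v$ we have $(v^\top H_iv)^2\le n\kappa\,v^\top Hv$. Hence $H_i\preceq yI+\frac{n\kappa}{4y}H$ for every $y>0$. Applying this to one tensor factor and symmetrizing gives
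$$\mathbb E_iH_i\otimes H_i\preceq y\,\mathcal C+\frac{n\kappa}{4y}\mathcal C^2 .$$
Put $\tau=(u/8)^2$ and choose $py=\tau/\eta_*$. Then
$$\mathcal D\preceq\frac\tau{\eta_*}\mathcal C+m\,\mathcal C^2,\qquad m=1+\frac{np^2\kappa\eta_*}{4\tau}.$$
This also holds when $p=0$.

By the definition of $\eta_*$, there is $w$ with $w^\top\mathcal Dw=1$ and $w^\top\mathcal Cw=\eta_*/2$. Write $w=w_1+w_2$, where $w_1$ is the projection onto the eigenspaces of $\mathcal C$ with eigenvalue at most $\tau/(\eta_*m)$. Then
$$w_1^\top\mathcal Dw_1\le\frac{2\tau}{\eta_*}\,w_1^\top\mathcal Cw_1\le\tau,$$
so $w_2^\top\mathcal Dw_2\ge(1-\sqrt\tau)^2\ge1-u/4$. It follows that
$$\eta\,w_2^\top\mathcal Dw_2\ge(1+u/2)\eta_*\ge(2+u)\,w_2^\top\mathcal Cw_2 .$$
Therefore $w_2^\top(Q_2-I)w_2\ge\eta u\,w_2^\top\mathcal Cw_2\ge(u\tau/m)\|w_2\|^2$. To finish, use $m\le(1+np^2\kappa\eta_*)/\tau$ and $np^2\kappa\eta_*\le\min\{2n,\delta n/B\}$. ∎

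For $\eta\le2K\eta_*$, the same lower bound holds for $\Lambda$ up to a constant factor, because $\rho\le C$.

## B Proof of Theorem 5

We take $C_0\ge K$, so that $\delta\le1$ and $\varepsilon\ge K\delta$. Define
$$\bar A=I-\eta H,\qquad M=\eta^2p\,\mathbb E_iH_i\otimes H_i,\qquad\mathcal H=\sum_{a=1}^4H^{(a)}.$$
Then $0\preceq M\preceq\eta^2\mathcal D\preceq2K\eta\,\mathcal C$, and $\|\bar A\|,\|M\|\le C$.

Let $m=\{ab,ef\}$ range over the three splittings of $\{1,2,3,4\}$ into two pairs. With $Q_+=\bar A\otimes\bar A+M$ and $U=\bar A\otimes\bar A+M/2$, put
$$W_m=Q_+^{(ab)}Q_+^{(ef)}-\bar A^{\otimes4}=M^{(ab)}U^{(ef)}+M^{(ef)}U^{(ab)}.\tag{5}$$
We repeatedly use the fact that $\pm P\otimes S\preceq\|S\|\,P\otimes I$ when $P\succeq0$ and $S$ is symmetric. For example, it gives $W_m\preceq C\eta\mathcal H$.

### B.1 Reduction to pair interactions

**Lemma 10.** $Q_4\preceq\bar A^{\otimes4}+\sum_mW_m+C\delta\,\eta\mathcal H$.

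*Proof.* Call a symmetric matrix $E$ on some of the tensor factors *negligible* if $\pm E\preceq C\delta\eta\sum_aH^{(a)}$, the sum running over those factors. A negligible PSD matrix stays negligible when tensored with a symmetric matrix of norm at most $C$.

*Step 1: three or four copies of one sample.* Let $F_k=\eta^kpB^{2-k}\,\mathbb E_iH_i^{\otimes k}$, so that $F_2=M$. We show that $F_3$ and $F_4$ are negligible.

Let $\mathcal H_k=\sum_{a\le k}H^{(a)}$, so that $\mathcal H_k^{-1}=\int_0^\infty(e^{-tH})^{\otimes k}dt$. Write $\mathbb E_iH_i^{\otimes k}=V_k^\top V_k$, where $V_k\psi=\big(n^{-1/2}(H_i^{1/2})^{\otimes k}\psi\big)_{i\le n}$. The norm of a symmetric block matrix is at most the largest row sum of its block norms. Hence
$$\big\|\mathcal H_k^{-1/2}V_k^\top V_k\mathcal H_k^{-1/2}\big\|=\big\|V_k\mathcal H_k^{-1}V_k^\top\big\|\le\max_i\int_0^\infty\mathbb E_j\,\phi_{ij}(t)^k\,dt,$$
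where $\phi_{ij}(t)=\|H_i^{1/2}e^{-tH}H_j^{1/2}\|_F$.

Now $\phi_{ij}^2=\operatorname{tr}SH_j$ with $S=e^{-tH}H_ie^{-tH}$, and $\operatorname{tr}S\le L$. For $k=2$, the integral equals $\frac12\operatorname{tr}H_i\le L/2$. For $k=4$, it is at most $\kappa L^2/2$ by (3). For $k=3$, it is at most $L\sqrt{\kappa L}/2$ by Cauchy–Schwarz. Thus, for $k=3,4$,
$$F_k\preceq\Big(\frac{\eta\sqrt{\kappa L}}B\Big)^{k-2}\frac{\eta L}{B}\,\eta\mathcal H_k\preceq C\delta\,\eta\mathcal H_k .$$

*Step 2: moments of a batch.* Put $Z_i=H_i-H$ and $Y=A_1-\bar A=-\frac\eta B\sum_{i\in\mathfrak B_1}Z_i$. The classical formulas for the moments of a mean sampled without replacement extend to tensors by polarization. They give $\mathbb EY=0$ and
$$\mathbb EY^{\otimes2}=M_0:=M-\eta^2pH\otimes H,\qquad\mathbb EY^{\otimes3}=-\eta^3p_3\,\mathbb E_iZ_i^{\otimes3},$$
$$\mathbb EY^{\otimes4}=\eta^4p_4\,\mathbb E_iZ_i^{\otimes4}+\vartheta\sum_{m=\{ab,ef\}}M_0^{(ab)}M_0^{(ef)} .$$
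If $B=n$, all of these vanish and the lemma is trivial. For $B<n$, the coefficients are
$$p_3=\frac{p\,(n-2B)}{B(n-2)},\qquad p_4=\frac{p\,[n(n+1)-6B(n-B)]}{B^2(n-2)(n-3)},$$
$$\vartheta=\frac{n(n-1)}{(n-2)(n-3)}\Big(1-\frac{n-1}{B(n-B)}\Big).$$
Since $n-1\le B(n-B)\le n^2/4$ and $n\ge4$, we have $|p_3|\le p/B$, $|p_4|\le2p/B^2$ and $0\le\vartheta\le1+2/n$.

*Step 3: discarding terms.* Expand $Q_4=\mathbb E(\bar A+Y)^{\otimes4}$ and substitute $Z_i=H_i-H$. Up to permutations, bounded coefficients and a possible factor $\bar A$, the terms containing $p_3$ or $p_4$ are of two kinds:

- $F_k\otimes(\eta H/B)^{\otimes l}$ with $k\ge2$ and $k+l\in\{3,4\}$. For $k\ge3$, these are negligible by Step 1. For $k=2$, we have $l\ge1$, and they are negligible because $M\preceq2K\eta\,\mathcal C$ and $\|\eta H/B\|\le K\delta$.
- $pB^2(\eta H/B)^{\otimes l}$ with $l\in\{3,4\}$. These are at most $(K\delta)^{l-1}\eta H^{(1)}$, and so are negligible.

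By (2), the matrix $\eta^2pH\otimes H$ is negligible. So we may replace $M_0$ by $M$ in the remaining terms. Finally, (1) and (2) give $\|M\|/n\le\eta^2p\lambda^2\le C\delta$. Hence $\frac2nM\otimes M$ is negligible, and we may replace $\vartheta$ by $1$ in an upper bound. What remains is $\bar A^{\otimes4}+\sum_mW_m$. ∎

### B.2 A single splitting

Let $\eta'=\eta/(1-\varepsilon)$ and $R=\max\{1,\rho(\eta')\}$. Multiplying $-2\eta'\mathcal C+\eta'^2\mathcal D\preceq(R-1)I$ by $(1-\varepsilon)^2$ gives $Q_2\preceq RI-2\varepsilon\eta\,\mathcal C$. Since $Q_+-Q_2=\eta^2pH\otimes H\preceq K\delta\eta\,\mathcal C$, we obtain
$$\bar A\otimes\bar A\preceq Q_+\preceq N:=RI-\varepsilon\eta\,\mathcal C .$$
Testing on $v\otimes v$ for the eigenvectors $v$ of $H$ yields
$$\bar A^2\preceq RI-\varepsilon\eta H.\tag{6}$$
Therefore $Q_+\succeq\bar A\otimes\bar A\succeq-\frac12(\bar A^2\otimes I+I\otimes\bar A^2)\succeq-N$.

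If $-N\preceq S\preceq N$, then $S\otimes S\preceq N\otimes N$, because
$$2(N\otimes N-S\otimes S)=(N-S)\otimes(N+S)+(N+S)\otimes(N-S).$$
Moreover, $0\preceq N\preceq RI$ gives $N\otimes N\preceq\frac R2(N\otimes I+I\otimes N)\preceq R^2I-\frac\varepsilon4\eta\mathcal H$.

Put $\mathcal G=R^2I-\bar A^{\otimes4}$. Taking $S=\bar A\otimes\bar A$ and $S=Q_+$, we get
$$\mathcal G\succeq\tfrac\varepsilon4\eta\mathcal H\succ0,\qquad W_m\preceq\mathcal G-\tfrac\varepsilon4\eta\mathcal H.\tag{7}$$
Since $W_m\preceq C\eta\mathcal H$, it follows that for some $c\le1$,
$$T_m:=\mathcal G^{-1/2}W_m\mathcal G^{-1/2}\preceq\frac{1}{1+c\varepsilon}I.\tag{8}$$

### B.3 Different splittings are nearly orthogonal

Write $M=V^\top V$, where $V\psi=\big(\eta\sqrt{p/n}\,(H_i^{1/2}\otimes H_i^{1/2})\psi\big)_{i\le n}$.

**Lemma 11.** $\big\|V^{(12)}\mathcal G^{-1}(V^{(13)})^\top\big\|\le K\delta/\varepsilon$.

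*Proof.* Let $E=\bar A/\sqrt R$. By (6), $\|E\|<1$ and
$$\sum_{t\ge0}E^tHE^t=H(I-E^2)^{-1}\preceq\frac R{\varepsilon\eta}I.\tag{9}$$
Also, $\mathcal G^{-1}=R^{-2}\sum_{t\ge0}(E^t)^{\otimes4}$. Let $\alpha=(\alpha_i)$ and $\beta=(\beta_j)$ be families of order-four tensors. The bilinear form to be bounded is
$$\frac{\eta^2p}{nR^2}\sum_{i,j,t}\Big\langle\alpha_i,\ \big(H_i^{1/2}E^tH_j^{1/2}\otimes H_i^{1/2}E^t\otimes E^tH_j^{1/2}\otimes E^t\big)\beta_j\Big\rangle .$$
Move the third factor onto $\alpha_i$. Each summand is then at most $\phi_{ijt}\,x_{ijt}\,y_{ijt}$ in absolute value, where
$$\phi_{ijt}=\|H_i^{1/2}E^tH_j^{1/2}\|_F,\quad x_{ijt}=\|(H_j^{1/2}E^t)^{(3)}\alpha_i\|,\quad y_{ijt}=\|(H_i^{1/2}E^t)^{(2)}\beta_j\|.$$
By Cauchy–Schwarz, the form is at most
$$\frac{\eta^2p}{R^2}\Big(\sum_{i,t}\mathbb E_j\,\phi_{ijt}x_{ijt}^2\Big)^{1/2}\Big(\sum_{j,t}\mathbb E_i\,\phi_{ijt}y_{ijt}^2\Big)^{1/2}.$$

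Let $\Gamma_i\succeq0$ be the partial trace of $\alpha_i\alpha_i^\top$ over factors $1,2,4$. Then $\operatorname{tr}\Gamma_i=\|\alpha_i\|^2$ and $x_{ijt}^2=\operatorname{tr}(E^t\Gamma_iE^tH_j)$. By (3) and (9),
$$\sum_t\mathbb E_j\,\phi_{ijt}^2\le\frac{RL}{\varepsilon\eta},\qquad\sum_t\mathbb E_j\,x_{ijt}^4\le\frac{R\kappa}{\varepsilon\eta}\|\alpha_i\|^4 .$$
A second use of Cauchy–Schwarz gives
$$\sum_t\mathbb E_j\,\phi_{ijt}x_{ijt}^2\le\frac{R\sqrt{\kappa L}}{\varepsilon\eta}\|\alpha_i\|^2 .$$
The same bound holds for $y$ and $\beta_j$, since $\phi_{ijt}=\phi_{jit}$. The norm is therefore at most $\eta p\sqrt{\kappa L}/(\varepsilon R)\le K\delta/\varepsilon$. ∎

By (5), each $W_m$ is a sum of two terms of the form $(V^{(ab)})^\top U^{(ef)}V^{(ab)}$. By (7) and $M\preceq2K\eta\,\mathcal C$, we have $\|V^{(ab)}\mathcal G^{-1/2}\|^2\le C/\varepsilon$. Pairs from different splittings share exactly one index, so Lemma 11 applies to them after relabeling. Hence
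$$\|T_mT_{m'}\|\le\varkappa:=C\delta/\varepsilon^2\qquad(m\ne m').\tag{10}$$

### B.4 Completing the proof

Let $b=1/(1+c\varepsilon)\ge\frac12$. Suppose that $\sum_mT_m$ has an eigenvalue $x>b$ with unit eigenvector $\psi$. Multiplying the eigenvalue equation by $T_m$ gives
$$(xI-T_m)T_m\psi=\sum_{m'\ne m}T_mT_{m'}\psi .$$
By (8) and (10), $\|T_m\psi\|\le2\varkappa/(x-b)$. Summing over $m$ gives $x\le6\varkappa/(x-b)$, so $x\le b+12\varkappa$. Together with Lemma 10 and (7), this yields
$$\mathcal G^{-1/2}(Q_4-\bar A^{\otimes4})\mathcal G^{-1/2}\preceq\Big(\frac1{1+c\varepsilon}+\frac{C\delta}{\varepsilon^2}\Big)I .$$
The constants here do not depend on $C_0$, and $\delta/\varepsilon^2=\varepsilon/C_0^3$. For large $C_0$ the right side is at most $I$, which means $Q_4\preceq R^2I$. By Theorem 1, applied to the symmetric matrices $A_1\otimes A_1$, the largest eigenvalue of $Q_4$ is $\rho_4$. ∎

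## C Proof of Theorem 4

We first show that $\Delta$ is much smaller than $\Lambda$ at most step sizes.

**Lemma 12.** $\displaystyle\int_{\eta_*}^{K\eta_*}\min\{1,\Delta/\Lambda\}\,d\eta\le C\eta_*\delta^{1/3}\log n$.

*Proof.* We may assume $\varepsilon=C_0\delta^{1/3}\le\frac12$, since otherwise the claim is trivial. Put $h=-\log(1-\varepsilon)\le2\varepsilon$ and $f(x)=\log\Lambda(\eta_*e^x)$, which is increasing for $x>0$. Theorem 5 gives $\Delta/\Lambda\le2(e^{f(x+h)-f(x)}-1)$ at $\eta=\eta_*e^x$. Hence
$$\min\{1,\Delta/\Lambda\}\le3\big(f(x+h)-f(x)\big).$$
The integral of the right side over $[h,\log K]$ telescopes, and is at most $3h\,[f(\log K+h)-f(h)]$. Here $f(\log K+h)\le C$. By Lemma 9 and (2), $f(h)\ge\log(c\varepsilon^5/n)\ge-C\log n$. The interval $(0,h)$ contributes at most $h$, and $d\eta\le K\eta_*\,dx$. ∎

Let $\mathcal E_0$ consist of the $\eta\in(\eta_*,K\eta_*]$ for which $\eta<(1+\delta^{1/3})\eta_*$ or $\Delta>\delta^{1/6}\Lambda$. Lemma 12 and Markov's inequality give the stated bound on its measure. Fix $\eta\notin\mathcal E_0$.

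**First and second statements.** These follow from Lemma 8, together with Jensen's inequality when $q>2$.

**Third statement.** We work on $\mathbb R^d$. Put
$$\beta=\delta^{1/12},\qquad T_0=\Big\lceil\frac2{\beta\Lambda}\Big\rceil,\qquad N=\frac{d(T_0+1)^2}\beta,\qquad b=\frac{\beta}{16(1+\eta\mu)N^{5/2}T_0}.$$
By Lemma 9 and (2), $1/\beta$ and $1/\Lambda$ are polynomially bounded in $n$. So we can choose the constant in $s_0$ such that $s_0<\beta b/(4\sqrt\rho)$. Let $T$ be the largest integer with $s\rho^{T/2}\le b$. Since $s\ge e^{-1/\beta}$, we have $T\Lambda\le2/\beta$ and $T\le T_0$.

Write $y_t=\theta_t-\theta^*$ and $y_0=sg$. With probability at least $1-13\beta$, all of the following hold:

- $\|g\|^2\le N$, and $\|A_t\cdots A_{u+1}\|^2\le N\rho^{t-u}$ for all $0\le u\le t\le T$. This follows from (4) and Markov's inequality.
- $\|\Pi_T\|^2\ge\rho^T/2$. This follows from the first statement.
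- $\|\Pi_Tg\|\ge\beta\|\Pi_T\|$. This holds because the component of $g$ along a top right singular vector of $\Pi_T$ is standard Gaussian.

On this event, we show by induction that $\|y_t-\Pi_ty_0\|\le\frac\beta4s\rho^{t/2}$ for $t\le T$. If this holds for all $u<t$, then $\|y_u\|\le2Ns\rho^{u/2}\le1$ for those $u$. Since $\|y_{u+1}-A_{u+1}y_u\|\le\eta\mu\|y_u\|^2$, we get
$$\|y_t-\Pi_ty_0\|\le\sum_{u<t}\sqrt N\rho^{(t-u-1)/2}\cdot4\eta\mu N^2s^2\rho^u\le4\eta\mu N^{5/2}T_0\,b\,s\rho^{t/2}\le\tfrac\beta4s\rho^{t/2}.$$
Therefore $\|y_T\|\ge(2^{-1/2}-\frac14)\beta s\rho^{T/2}\ge\beta b/(4\sqrt\rho)>s_0$. ∎

## D Proof of Theorem 3

In this appendix, matrices act on all of $\mathbb R^d$, and tildes refer to the perturbed problem. Since $d>nr$, the matrices $\tilde H_i$ have a common null vector. Hence every product of the $\tilde A_t$ fixes a nonzero vector and has norm at least $1$. Moreover, $\frac1t\log\|\tilde\Pi_t\|\to\tilde\gamma_+$ almost surely.

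### D.1 From finite to infinite horizon

**Lemma 13.** *Let $f$ be a real polynomial whose lexicographically leading term is $a\,z_1^{m_1}\cdots z_k^{m_k}$, and let $z$ be a standard Gaussian vector. Then $\mathbb E\log|f(z)|\ge\log|a|-\sum_jm_j$.*

*Proof.* For $w\in\mathbb C$, we have $\mathbb E\log|z_1-w|\ge\mathbb E\log|z_1-\operatorname{Re}w|\ge\mathbb E\log|z_1|>-1$. Factoring $f$ in $z_1$ reduces the claim to the coefficient of $z_1^{m_1}$, at a cost of $m_1$. Now induct on $k$. ∎

Let $v,v'$ be independent uniform unit vectors, and let $P$ be a matrix that fixes a nonzero vector. Then
$$\mathbb E\log|v^\top Pv'|\ge\log\|P\|-2-\log d,\qquad\mathbb E\log|v^\top Pv|\ge-2-\log d.\tag{11}$$
To see this, write $v=g/\|g\|$ and $v'=g'/\|g'\|$ with $g,g'$ Gaussian, and note that $\mathbb E\log\|g\|\le\frac12\log d$. In singular bases of $P$, the leading term of $g^\top Pg'$ is $\|P\|g_1g_1'$. In an orthonormal basis whose first vector is fixed by $P$, the leading term of $g^\top Pg$ is $g_1^2$. Lemma 13 gives both bounds.

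Fix $k\ge2$ with $kB/n\le\frac12$. Call a step *marked* if its batch meets $\{1,\dots,k\}$, and let $\pi$ be the probability of this event. Then
$$\frac{kB}{2n}\le1-e^{-kB/n}\le\pi\le\frac{kB}n.\tag{12}$$
Let $P$ be the product of the matrices $\tilde A_t$ that precede the first marked step.

**Lemma 14.** *For $\eta\ge\eta_*$,*
$$\mathbb E\tilde\gamma_+\ge\pi\Big[\Big(1-\frac2k\Big)\mathbb E\log\|P\|-\log\frac{dB}{\sigma^2}-4\Big].$$

*Proof.* Let $t_1<t_2<\cdots$ be the marked times, and put $t_0=0$. Let $i_l$ be the smallest index in $\mathfrak B_{t_l}$, and put $i_0=0$. Let $P_l$ be the product of the steps strictly between $t_{l-1}$ and $t_l$. Each $P_l$ has the law of $P$ and does not involve $G_1,\dots,G_k$. The labels $i_l$, $l\ge1$, are i.i.d. and independent of the $P_l$. By (12),
$$\mathbb P(i_l=i_{l-1})\le\frac{B/n}{\pi}\le\frac2k .$$

Fix unit vectors $v_0,\dots,v_k$. For $i\le k$, write $G_i=z_iv_ie_1^\top+G_i'$, where $z_i=v_i^\top G_ie_1$. The $z_i$ are independent standard Gaussians, independent of the $G_i'$. Condition on everything except $z=(z_1,\dots,z_k)$.

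As a polynomial in $z$, the matrix $\tilde A_{t_l}$ has lexicographically leading term
$$-\frac{\eta\sigma^2}{\eta_*B}\,z_{i_l}^2\,v_{i_l}v_{i_l}^\top .$$
Hence $v_{i_m}^\top\tilde\Pi_{t_m}v_0$ has a leading monomial of degree $2m$, with coefficient
$$\Big(-\frac{\eta\sigma^2}{\eta_*B}\Big)^m\prod_{l=1}^mv_{i_l}^\top P_l\,v_{i_{l-1}},$$
provided this number is nonzero. Lemma 13 gives
$$\mathbb E_z\log\|\tilde\Pi_{t_m}\|\ge m\Big(\log\frac{\sigma^2}B-2\Big)+\sum_{l=1}^m\log|v_{i_l}^\top P_l\,v_{i_{l-1}}|,$$
which holds trivially if the coefficient vanishes.

Take the full expectation. The left side then does not depend on the $v_i$, so we may also average over independent uniform $v_0,\dots,v_k$. By (11) and $\log\|P_l\|\ge0$,
$$\frac1m\mathbb E\log\|\tilde\Pi_{t_m}\|\ge\Big(1-\frac2k\Big)\mathbb E\log\|P\|-\log\frac{dB}{\sigma^2}-4 .$$

Finally, $\frac1m\log\|\tilde\Pi_{t_m}\|\to\tilde\gamma_+/\pi$ almost surely. Let $b$ be the largest value of $\log\|\tilde A_1\|$ over all batches. It is integrable and independent of $t_m$, and $\mathbb Et_m=m/\pi$. Fatou's lemma, applied to the nonnegative variables $\frac1m(bt_m-\log\|\tilde\Pi_{t_m}\|)$, gives
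$$\frac{\mathbb E\tilde\gamma_+}\pi\ge\limsup_{m\to\infty}\frac1m\mathbb E\log\|\tilde\Pi_{t_m}\| .\qquad∎$$

### D.2 Completing the proof

We may assume that $\omega$ is below a small constant, since otherwise all three statements are trivial. Put $J=\log(d/\sigma)\ge\log n$, and note that $\omega^{12}\ge1/n$.

**Size of the perturbation.** For $\eta\le K\eta_*$, let $\zeta=\|\tilde Q_2-Q_2\|+\|\tilde Q_4-Q_4\|$ and $g=\max_i\|G_i\|$. Since $\eta_*\|H_i\|\le\eta_*n\lambda\le2n$, we have
$$\|A_1\|\le2Kn,\qquad\|\tilde A_1-A_1\|\le K\big(2\sqrt{2n}\,\sigma g+\sigma^2g^2\big).$$
There are fewer than $d^2$ Gaussian entries in total, so $\mathbb Eg^j\le Cd^j$ for $j\le8$. Therefore
$$\mathbb E\zeta\le Cn^{7/2}\sigma d\le C/n^2.\tag{13}$$

**First statement.** Let $\tilde\eta_*$ be the mean square threshold of the perturbed problem. Suppose $\tilde\eta_*<(1-\omega)\eta_*$. Then Lemma 9, applied to the perturbed problem at $\eta=\eta_*$, gives $\|\tilde Q_2\|\ge1+c\omega^5/n$. At this step size $\|Q_2\|=1$, so $\zeta\ge c\omega^5/n$. By (13), this has probability at most $C/(n\omega^5)\le C\omega$. Since $\tilde\gamma<0$ on $(0,\tilde\eta_*)$, the statement follows.

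**Second statement.** Let $\mathcal E$ consist of the $\eta\in(\eta_*,K\eta_*]$ for which $\eta<(1+\omega)\eta_*$ or $\Delta>\omega^3\Lambda/J$. Since $\delta^{1/3}J^2\le\omega^4$, Lemma 12 shows that $\mathcal E$ has measure at most $C\omega\eta_*$.

Fix $\eta\notin\mathcal E$. By Lemma 9,
$$\Lambda\ge\frac{c\,\omega^5}{1+\delta n/B}=\frac{cBJ^6}{n\,\omega^7}.\tag{14}$$
Choose $k=\lfloor\omega\Lambda n/(JB)\rfloor$. For small $\omega$, (14) gives $k\ge1/\omega\ge2$, and $\Lambda\le C$ gives $kB/n\le\frac12$. By (12),
$$\frac{\omega\Lambda}{4J}\le\pi\le\frac{\omega\Lambda}J.\tag{15}$$

All spectral radii on $\mathbb R^d$ are at least $1$. Hence $|\tilde\Lambda-\Lambda|\le\zeta$ and $\tilde\Delta\le\Delta+2\zeta$. By (13)–(15),
$$\mathbb E\zeta\le C\omega^3\Lambda/J,\qquad\mathbb E\tilde\Delta\le C\omega^2\pi.\tag{16}$$

Now condition on the perturbation, and let $\Lambda_0=\min\{\Lambda,\tilde\Lambda\}$. Let $\mathcal U_t$ be the event that the first $t$ steps are unmarked, and $\mathcal F_t$ the event that $\|\tilde\Pi_t\|^2<e^{t\Lambda_0}/2$. Then $\mathbb P(\mathcal U_t)=(1-\pi)^t$. By Lemma 8 and Cauchy–Schwarz,
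$$\mathbb P(\mathcal U_t\cap\mathcal F_t)\le(5t\tilde\Delta)^{1/2}(1-\pi)^{t/2}.$$
Since $\|\tilde\Pi_t\|\ge1$, we always have $\log\|\tilde\Pi_t\|\ge\frac12t\Lambda_0(1-\mathbf 1_{\mathcal F_t})-1$. Therefore
$$\pi\,\mathbb E\big[\log\|P\|\,\big|\,G\big]=\pi^2\sum_{t\ge0}\mathbb E\big[\mathbf 1_{\mathcal U_t}\log\|\tilde\Pi_t\|\,\big|\,G\big]\ge\frac{\Lambda_0}2\Big(1-\pi-C\sqrt{\tilde\Delta/\pi}\Big)-\pi .$$
Here we used $\sum_tt(1-\pi)^t=(1-\pi)/\pi^2$ and $\sum_tt^{3/2}(1-\pi)^{t/2}\le C\pi^{-5/2}$.

Average over the perturbation. Using $\Lambda-\zeta\le\Lambda_0\le\Lambda$, (15), (16) and Jensen's inequality, we get
$$\pi\,\mathbb E\log\|P\|\ge(1-C\omega)\Lambda/2 .$$
In Lemma 14, we have $2/k\le2\omega$ and $\pi(\log(dB/\sigma^2)+4)\le C\pi J\le C\omega\Lambda$. Thus
$$\mathbb E\tilde\gamma_+\ge(1-C\omega)\Lambda/2 .$$
On the other hand, $\tilde\gamma_+\le\tilde\Lambda/2\le(\Lambda+\zeta)/2$. Combining the two bounds,
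$$\mathbb E|\tilde\gamma_+-\Lambda/2|\le\mathbb E(\Lambda/2-\tilde\gamma_+)+\mathbb E\zeta\le C\omega\Lambda .$$

**Third statement.** By the second statement, $\mathbb P(\tilde\gamma(\eta)\le0)\le C\omega$ for every $\eta\in(\eta_*,K\eta_*]\setminus\mathcal E$. By the first, $\mathbb P(\tilde\gamma(\eta)>0)\le C\omega$ for every $\eta<(1-\omega)\eta_*$. Integrating over $\eta$ completes the proof. ∎

## E Proofs of Propositions 6 and 7

**Proposition 6.** Testing $\eta_*\mathcal D\preceq2\mathcal C$ on $\operatorname{vec}I$ gives $\eta_*p\,\mathbb E_i\|H_i\|_F^2\le2\operatorname{tr}H$, as in Mulayoff and Michaeli (2024). We have $p\ge1/(2B)$ and $\mathbb E_i\|H_i\|_F^2\ge(\operatorname{tr}H)^2/r$. Together with $\eta_*\lambda\le2$, this gives
$$\frac{\eta_*}B\le\min\Big\{\frac{4r}{\operatorname{tr}H},\ \frac2{B\lambda}\Big\}.$$
Hence $\eta_*L/B\le4rb$, and $\delta\le\sqrt{4rb}\,(1+4rb)\sqrt{\eta_*\kappa/B}$. Applying the displayed bound once more proves the claim. ∎

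**Proposition 7.** Apply Chebyshev's inequality in the Frobenius norm. With probability at least $1-2n^{-1/3}$,
$$\|H-\bar H\|_F\le\bar Ln^{-1/3}\le\nu,\qquad\|\mathbb E_iH_i\otimes H_i-\mathbb EH_1\otimes H_1\|_F\le\bar L^2n^{-1/3}=\nu^2 .$$
Assume this event, and let $v$ be a unit vector.

If $v^\top Hv\ge\nu$, then $v^\top\bar Hv\le2v^\top Hv$. So
$$\mathbb E_i(v^\top H_iv)^2\le2\bar\kappa\,v^\top Hv+\nu^2\le(2\bar\kappa+\nu)\,v^\top Hv .$$
If $v^\top Hv<\nu$, then $v^\top\bar Hv\le2\nu$. So $v^\top H_iv\le3\tau$ for every $i$, and $\mathbb E_i(v^\top H_iv)^2\le3\tau\,v^\top Hv$. ∎
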